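# Counting Efficient Matchings in the Roommates Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a roommates problem with $n$ agents and uniformly random strict preferences has $((1+o(1))\log n)^n$ efficient matchings with high probability. If a profile and a matching are instead drawn together, uniformly subject to the matching being efficient, then with high probability $(\sqrt2+o(1))\,n/\log n$ agents have an unacceptable partner.

## 1 Introduction

The roommates problem of Gale and Shapley (1962) asks how to divide one group of agents into pairs. A stable matching need not exist, so efficiency is a natural requirement to use in its place. Abraham and Manlove (2004), Morrill (2010), and Aziz et al. (2013) gave algorithms for testing it. Kuwahara (2025) extended Morrill's test to a model in which agents may be unmatched or have unacceptable partners. In this paper, we ask how many matchings pass this test, and how many agents in such a matching would rather be alone.

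The counting question has been studied extensively for stability. Under uniformly random complete lists, the expected number of stable marriages is of order $n\log n$ (Pittel, 1989), and the expected number of stable roommate matchings tends to $e^{1/2}$ (Pittel, 1993). Chin and Michelen (2026) showed that a random roommates instance typically has no stable matching. For efficiency, Che and Tercieux (2018) determined limiting payoffs in large markets for objects. We know of no earlier asymptotic estimate of the number of efficient roommate matchings.

We prove that, for uniformly random preferences, this number is $((1+o(1))\log n)^n$, both in expectation and with high probability. We also describe almost all of these matchings. The logarithms of the agents' ranks are spread uniformly between $0$ and $\log n$, and in almost every pair the two ranks have product $n^{1+o(1)}$. Pittel (1992) found such a product law for the average ranks of the two sides of a stable marriage. Here it holds pair by pair, and all scales occur within one matching.

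The same counting formula holds in the model of Abraham and Manlove (2004), which forbids unacceptable partners. A finer analysis separates the two models. In almost every input that Kuwahara's test accepts, $(\sqrt2+o(1))\,n/\log n$ agents have an unacceptable partner. This last statement weights each profile by its number of efficient matchings. We do not prove it for an unweighted random profile.

We borrow several methods. The encoding of preferences by uniform variables follows Knuth (1976) and Pittel (1989). Decomposing an acyclic digraph by its sources is classical (Robinson, 1973), and our auxiliary times resemble those of Aldous (1997). For equal arc probabilities, the probability of acyclicity was analyzed by Dovgal et al. (2024). Counting the outcomes of a random greedy process is also standard; see, for example, Luria and Simkin (2022).

## 2 Preliminaries

Each agent in $N=\{1,\dots,n\}$ has a strict preference over $N$. A *matching* is an involution $\mu$ of $N$, and its fixed points are the *unmatched* agents. It is *efficient* if every other matching makes someone worse off. An agent $i$ is *unhappy* if $i\succ_i\mu(i)$, and $\mu$ is *individually rational* if nobody is unhappy. Let $Z$ count the efficient matchings, and let $Z_{\rm IR}$ count those that are also individually rational.

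To generate a uniformly random profile, take independent uniform variables $X_{ij}\in[0,1]$ for all $i,j\in N$, and let $i$ prefer smaller entries. The *value* of $i$ under $\mu$ is $v_i=X_{i\mu(i)}$. The *rank* of $i$ is the position of $\mu(i)$ in $i$'s list. We use the graph of Morrill (2010) and Kuwahara (2025):

- A *special edge* joins $i$ to $\mu(i)$.
- A *normal edge* joins $i$ to $j$ if $X_{ij}<v_i$ and $X_{ji}<v_j$. In particular, unhappy agents have normal loops.

Given the values, normal edges are independent. They have probability $v_iv_j$ between distinct agents who are not partners, and probability $v_i$ for the loop at a matched agent.

An efficient matching has no cycle alternating between special and normal edges, and no normal edge between two unmatched agents. Deleting some of its pairs leaves an efficient matching of the remaining agents. We also need a sufficient condition.

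**Lemma 2.1.** Let $(a_1,b_1),\dots,(a_k,b_k)$ be pairs of $\mu$ such that every normal edge at $a_i$ leads to $\{b_1,\dots,b_{i-1}\}$. If $\mu$ is efficient on the remaining agents, then it is efficient.

*Proof.* Suppose that $\mu'$ makes nobody worse off. If $\mu'(a_i)\ne b_i$, then a normal edge joins $a_i$ to $\mu'(a_i)$. By induction on $i$, the matching $\mu'$ therefore contains all $k$ pairs. Efficiency on the remaining agents gives $\mu'=\mu$. ∎

Throughout, $n$ is large, logarithms are natural, $L=\log n$, and $R=\sqrt n\,L$. We write $a\pm b$ for a number within $b$ of $a$, and *whp* for "with probability tending to one."

## 3 Upper Bound

In each pair $q$ of a matching, call the agent $a_q$ with the smaller value *light* and the other agent $b_q$ *heavy*. Denote their values by $x_q<y_q$. For a set $O$ of pairs, let $x(O)$ and $y(O)$ be the corresponding sums. For distinct pairs $p,q$, draw an *arc* $p\to q$ if
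$$X_{a_pb_q}<\frac{1-e^{-x_py_q}}{y_q}\quad\text{and}\quad X_{b_qa_p}<y_q.$$
Given the values, arcs are independent and have probabilities $1-e^{-x_py_q}$. Every arc is a normal edge $a_pb_q$, so the digraph of an efficient matching is acyclic.

A matching is *tame* if the following hold:

- Its digraph is acyclic.
- The light agents have total value at most $R$, and so do the unmatched agents.
- Whenever its pairs are partitioned into $O,O'$ with no arc from $O$ to $O'$, we have $x(O)y(O')\le R^2$.

**Lemma 3.1.** The expected number of efficient matchings that are not tame is $o(1)$.

*Proof.* Fix a matching and its values. If the light values sum to more than $R$, then a given ordering of the pairs has no backward arc with probability at most
$$\exp\Big(-\sum_{p<q}x_px_q\Big)\le e^{-(R^2-n)/2}.$$
If the unmatched values sum to more than $R$, the same bound holds for the absence of normal edges among those agents. The third condition fails with probability at most $2^ne^{-R^2}$. There are at most $n!$ matchings and $n!$ orderings, and $R^2=nL^2$. ∎

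Suppose that the digraph is acyclic. Let the *layer* $V_1$ be its set of sources, let $V_2$ be the set of sources after deleting $V_1$, and so on. Put
$$B_0=\infty,\qquad B_j=x(V_j\cup V_{j+1}\cup\cdots).$$
Using additional randomness, give each $q\in V_j$ an independent *time* $T_q\in(B_j,B_{j-1}]$ with density proportional to $e^{-y_qT}$. Number the pairs by increasing time, and put $S_i=x_1+\dots+x_i$. We call $(S,T,y)$ the *data* of the matching. Note that
$$S_i\le B_j<T_i\quad\text{for } i\in V_j.\tag{1}$$
Let $\Omega_m$ be the set of triples of length $m$ in which $S$ and $T$ are increasing, $S_i<T_i$, and $0<x_i<y_i<1$.

**Lemma 3.2.** The expected number of acyclic matchings with $m$ pairs and data in $A\subseteq\Omega_m$ is
$$\frac{n!}{(n-2m)!}\int_A\ \prod_{i=1}^m e^{x_iy_i}\,y_ie^{-y_iT_i}\,dS\,dT\,dy.$$

*Proof.* The prefactor counts sequences of $m$ disjoint ordered pairs. Fix such a sequence and its values. An ordered partition $(V_j)$ is the partition into layers exactly when each $q\in V_j$ receives no arc from $V_j\cup V_{j+1}\cup\cdots$ and, if $j>1$, receives an arc from $V_{j-1}$. These events are independent over $q$ and have probabilities
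$$e^{-y_q(B_j-x_q)}\big(1-e^{-y_q(B_{j-1}-B_j)}\big)=e^{x_qy_q}\int_{B_j}^{B_{j-1}}y_qe^{-y_qT}\,dT.$$
Each point of $\Omega_m$ is consistent with exactly one ordered partition. Indeed, $V_1$ must be the nonempty final segment $\{i:T_i>S_m\}$, and the same rule applies recursively to the other indices. Finally, the map $x\mapsto S$ has Jacobian one. ∎

Define
$$f(T)=\int_0^1ye^{-yT}dy=\frac{1-(1+T)e^{-T}}{T^2},\qquad \varphi=\sqrt f,\qquad F(c)=\int_0^c\varphi.$$
The function $\varphi$ is decreasing, with $\varphi(0)=1/\sqrt2$, $\varphi(T)\le1/T$, and $\varphi(T)\sim1/T$ as $T\to\infty$. Also, $F(c)=\log(1+c)+O(1)$. Let $\psi=\varphi$ on $[0,R]$ and $\psi=f/\varphi(R)$ on $(R,\infty)$. Then
$$\Lambda:=\int_0^\infty\psi=L/2+O(\log L).$$

We compare the data with the following distribution, denoted by $\Pr_m$:

- $S$ is a sorted sample of $m$ independent points with density $\varphi/F(R)$ on $[0,R]$.
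- $T$ is an independent sorted sample of $m$ independent points with density $\psi/\Lambda$.
- Given these, the $y_i$ are independent with densities $ye^{-yT_i}/f(T_i)$ on $[0,1]$.

Let $w\le1$ be the product of $\varphi(T_i)/\varphi(S_i)$ over the indices with $S_i<T_i\le R$.

**Proposition 3.3.** The expected number of tame matchings with data in a set $A$ is at most
$$e^R\sum_m\frac{n!}{(n-2m)!\,m!\,m!}\,\Lambda^{2m}\,\mathbb E_m[w\mathbf 1_A].\tag{2}$$
In particular, $\mathbb EZ\le L^ne^{o(n)}$.

*Proof.* For tame data, $\sum x_iy_i\le S_m\le R$ and $\prod f(T_i)\le w\prod\varphi(S_i)\psi(T_i)$. Since $F(R)\le\Lambda$, Lemma 3.2 gives (2). By the trinomial theorem, (2) is at most $e^R(2\Lambda+1)^n=L^ne^{o(n)}$. Now apply Lemma 3.1. ∎

Call $A$ *rare* if (2) is at most $L^ne^{-\kappa n}$ for some constant $\kappa>0$. A set is rare if $w$ is exponentially small on it, or if its $\Pr_m$-probability is exponentially small uniformly in $m$.

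**Lemma 3.4.** Fix $\eta>0$. Outside a rare set, $m\ge(1/2-\eta)n$ and, for every $i$,
$$1+S_i=n^{i/n\pm\eta},\qquad 1+\min(T_i,R)=n^{i/n\pm\eta}.$$

*Proof.* The terms of (2) with $2m<(1-\eta)n$ sum to at most $e^R3^n\Lambda^{(1-\eta)n}$. For the other terms, both samples have distribution function $2\log(1+\min(u,R))/L+o(1)$, uniformly in $u$. The Dvoretzky–Kiefer–Wolfowitz inequality gives the claim. ∎

## 4 Lower Bound

We construct efficient matchings at random and show that no single outcome is likely. Set
$$\varepsilon=L^{-1/100},\quad K=2\log\frac1\varepsilon,\quad h=\frac{(1+\sqrt\varepsilon)\varepsilon n}{L},\quad \alpha=\frac1{\sqrt n\,L^2},\quad \tau=\frac L{\sqrt n}.$$
A pair $\{i,j\}$ of distinct agents is *short* if $\min(X_{ij},X_{ji})\le\alpha$. A short pair is *excluded* if, in addition, $\max(X_{ij},X_{ji})\le\tau$. We take $\min\emptyset=\infty$.

**Algorithm 1 (Random Layer Algorithm).**

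1. Let the *pool* $P$ consist of the agents $i$ with $X_{ii}>\varepsilon$ who lie in no excluded pair. Put $\sigma=\varepsilon^{-2}$ and $Y=2h/\sigma$. Give each agent $j$ independent exponential variables $\theta_j,z_j$ of rates $\sigma,Y$, respectively.

2. While $|P|\ge\varepsilon n$, perform the following round.

   (a) Put $\xi=\varepsilon\sigma/(2h)$, $\lambda=Y\xi$, and $\rho=h^2/(\varepsilon\lambda|P|^2)$. For distinct $a,b\in P$, write $s=X_{ab}/\xi$ and $t=\sigma X_{ba}/2$. Call $(a,b)$ a *candidate* if
   $$s\le K,\qquad\varepsilon\le t\le K,\qquad z_a<X_{ab},\qquad X_{ba}<\theta_b.$$

   (b) *Draw* each candidate independently with probability $p=\rho e^{t-s}$. Remove all agents of drawn pairs from $P$.

   (c) Discard all drawn pairs that intersect another drawn pair. Among those left, simultaneously discard each $(a,b)$ for which another $(a',b')$ satisfies $X_{ab'}<X_{ab}$ and $X_{b'a}<X_{b'a'}$. *Accept* the rest.

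   (d) With $(a,b)$ ranging over the pairs just accepted, set, for each $j\in P$,
   $$\theta_j\leftarrow\min\big(\theta_j,\min\{X_{ja}:X_{aj}<X_{ab}\}\big),$$
   $$z_j\leftarrow\min\{X_{jb}:X_{bj}<X_{ba},\ X_{jb}\le\alpha\}.$$
   Also set $\sigma\leftarrow\sigma+\sum X_{ab}$ and $Y\leftarrow\sum X_{ba}$.

3. Let $W$ be the set of agents in no accepted pair. By a fixed rule, choose an efficient, individually rational matching of $W$ with all values below $\tau$. Output it together with the accepted pairs.

Fix a large absolute constant $C$. A round is *regular* if it discards at most $C\varepsilon h$ pairs and the sums of $1$, $s/2$, and $t$ over its accepted pairs are all $(1\pm C\varepsilon)h$. The algorithm fails if a round is irregular or Step 3 is impossible.

A regular round multiplies $\sigma$ by $1+\varepsilon+O(\varepsilon^2)$ and leaves $\lambda\in[\varepsilon/2,2\varepsilon]$. There are at most $(1+O(\varepsilon))n/(2h)\le L/\varepsilon$ rounds. Hence
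$$\sigma\le\varepsilon^{-2}n^{1/2-\sqrt\varepsilon/3}\le\sqrt n\,L^{-4}$$
at the start of every round. It follows that every candidate satisfies
$$X_{ab}\le\alpha,\qquad L\tau\le X_{ba}\le\varepsilon,\qquad X_{ab}X_{ba}\le L^2/n,\qquad p\le3\varepsilon^{196}.\tag{3}$$

**Lemma 4.1.** Whp every round is regular, and in every round the sum of $p$ over all candidates is at least $(1-C\varepsilon)h$.

*Proof.* We reveal the diagonal of $X$, the excluded pairs, the initial $\theta_j$ and $z_j$, the drawn pairs, and the entries of every pair with an agent outside the pool. We do not reveal which undrawn pairs were candidates.

Given this information, the pairs inside the pool are independent. Each is conditioned only on not being excluded and not having been drawn. There are at most $\varepsilon^{-101}$ rounds. By (3), the joint density of the two entries is therefore zero on the excluded region and $1+O(\varepsilon^{90})$ elsewhere. Within a round, we first reveal the drawn pairs, then the other pairs of drawn agents, and then the pairs joining drawn agents to the new pool. The same description applies at each stage.

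We first show that, at the start of each round,
$$\begin{aligned}
\#\{j\in P:z_j<x\}&=|P|(1-e^{-Yx})+O(\varepsilon^{10}n)&&(0\le x\le\alpha),\\
\#\{j\in P:\theta_j>y\}&=|P|e^{-\sigma y}+O(\varepsilon^{10}n)&&(L\tau\le y\le1).
\end{aligned}\tag{4}$$
By monotonicity, it suffices to consider grids of mesh at most $n^{-2}$. The initial variables, and the minima computed in each round, are conditionally independent over $j$. By Hoeffding's inequality, whp all the counts on these grids stay within $n^{2/3}$ of their conditional means. This gives (4) in the first round.

After a round, the density bound and (3) give
$$\Pr(z_j\ge x)=\prod_{(a,b)}\big(1-(1+O(\varepsilon^{90}))xX_{ba}\big)=e^{-Yx}+O(\varepsilon^{90}),$$
which proves the first line of (4). Similarly, if the round increases $\sigma$ by $g$, the new minimum in the update of $\theta_j$ exceeds $y$ with probability $\exp(-(1+O(\varepsilon^{90}))gy)$.

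Fix $y$. While $\sigma y\le\varepsilon^{10}$, summing over rounds shows that only $O(\varepsilon^{10}n)$ pool agents have $\theta_j\le y$. Within a further $O(K/\varepsilon)$ rounds, $\sigma y$ exceeds $10K$ or the algorithm stops. Each of these rounds multiplies the error in the second line of (4) by $e^{-gy}\le1$ and adds $O(h+\varepsilon^{90}n)=O(\varepsilon^{90}n)$. Afterwards, both sides remain $O(\varepsilon^{10}n)$ by monotonicity. This proves (4).

By (4), the expected number of drawn pairs has the following density in $(s,t)\in[0,K]\times[\varepsilon,K]$:
$$\rho e^{t-s}\,\frac{2\xi}\sigma\,|P|^2\big[(1-e^{-\lambda s})e^{-2t}+O(\varepsilon^9)\big]
=h\big[se^{-s-t}(1+O(\varepsilon s))+O(\varepsilon^6)\big].$$
Thus the sums of $1$, $s/2$, and $t$ over drawn pairs have means $(1+O(\varepsilon))h$, as does the sum of $p$ over candidates. The sum of $s(1+s+t)$ over drawn pairs has mean $O(h)$. All are sums of independent nonnegative terms of size $O(K^2)$. By Chebyshev's inequality, they are within $\varepsilon h$ of their means except with probability $n^{-1+o(1)}$.

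It remains to bound the effect of discarding. Each pair is drawn with probability $O(\varepsilon^{196}K^2\xi/\sigma)=O(\varepsilon^{95}/n)$. The number of intersections between drawn pairs therefore has mean $O(\varepsilon^{190}n)$ and variance $O(n)$. It is at most $\varepsilon^2h$ except with probability $n^{-1+o(1)}$.

Given the drawn pairs and their entries, the second rule discards $(a,b)$ with probability at most $2X_{ab}\sum X_{b'a'}=O(\varepsilon s)$. These events are independent for different $a$. Another application of Chebyshev's inequality shows that the sum of $1+s+t$ over all discarded pairs is $O(\varepsilon h)$.

The implied constants in this proof do not depend on $C$. A union bound over the rounds finishes the proof. ∎

For Step 3, we use a theorem of Krivelevich et al. (2014). There is a constant $C'$ with the following property: if a graph has $r$ vertices and minimum degree at least $r/2$, and its edges are kept independently with probability at least $C'\log r/r$, then the resulting graph is Hamiltonian with probability tending to one as $r\to\infty$.

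**Lemma 4.2.** Whp Step 3 is possible.

*Proof.* Steps 1 and 2 depend on $X$ only through its diagonal and its short pairs with their entries. Condition on these and on the algorithm's random choices. All other pairs are then independent and uniform on $(\alpha,1]^2$.

The set $W$ contains every agent with $X_{ii}\le\varepsilon$. Leave the agents with $X_{ii}\le\tau/2$ unmatched. If an odd number remain in $W$, also leave unmatched one agent with $\tau/2<X_{ii}<\tau$. Whp such an agent exists, at least $\varepsilon n/2$ agents remain, and nobody lies in more than $\sqrt n$ short pairs.

Each pair that is not short has both entries below $\tau/2$ with probability at least $L^2/(5n)$. By the cited theorem, whp such pairs contain a perfect matching of the remaining agents. We obtain an individually rational matching of $W$ with all values below $\tau$. Pareto improvements preserve both properties, so we may take it to be efficient. ∎

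**Lemma 4.3.** Any output is efficient and individually rational. Given $X$, it determines the accepted pairs of each round.

*Proof.* Individual rationality follows from (3) and the choice of the initial pool. Let $(a,b)$ be accepted, and suppose that a normal edge joins $a$ to $j$. The pair $\{a,j\}$ is short but not excluded, so $v_j>X_{ja}>\tau$. Hence $j=b'$ for some accepted pair $(a',b')$.

This pair cannot belong to the same round as $(a,b)$, by (c). It cannot belong to a later round, since then $X_{b'a'}<\theta_{b'}\le X_{b'a}$. It therefore belongs to an earlier round, and Lemma 2.1 gives efficiency.

The accepted pairs are exactly the pairs of the output with a value above $\tau$, and $a$ is the light agent of $(a,b)$. After the first round, the condition $z_a<X_{ab}$ gives $a$ a normal edge to the preceding round. Thus the round of $(a,b)$ is one more than the latest round adjacent to $a$, or is the first round if $a$ has no normal edge. This determines the rounds recursively. ∎

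Combining these lemmas with Proposition 3.3 gives the count.

**Theorem 4.4.** For uniformly random preferences, whp both $Z$ and $Z_{\rm IR}$ equal $((1+o(1))\log n)^n$. The same formula holds for their expectations.

*Proof.* Proposition 3.3 and Markov's inequality give the upper bounds. It remains to show that whp $Z_{\rm IR}\ge L^ne^{-o(n)}$.

Call a run *successful* if the conclusions of Lemmas 4.1 and 4.2 hold and the initial pool has at least $(1-2\varepsilon)n$ agents. The expected number of excluded pairs is $O(n/L)$, so whp the run is successful. Also, whp at most $nL^4$ ordered pairs satisfy $X_{ab}X_{ba}\le L^2/n$, since their expected number is $O(nL^3)$. Hence whp $X$ and the initial variables satisfy this bound and give a conditional probability of success of at least $1/2$. Fix such a choice.

A *history* is the sequence of sets of drawn pairs. It determines the run. A successful history has $(1-O(\varepsilon))n/2$ accepted pairs, and its probability is at most
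$$\prod_{\text{accepted}}p\ \cdot\ \exp\Big(-\sum_{\text{undrawn candidates}}p\Big)\le e^{-n/2+o(n)}\prod_{\text{accepted}}p.$$
For an accepted pair,
$$\log(1/p)=2\log L+2\log(|P|/n)+s-t+o(1),$$
where $P$ is the pool at the start of its round. We sum these terms over accepted pairs. The first gives $n\log L-o(n)$, because $\varepsilon\log L\to0$. The second gives at least $\sum_{i=1}^n\log(i/n)\ge-n$, because the $i$-th last accepted agent came from a pool of size at least $i$. By regularity, $s-t$ gives $n/2+o(n)$.

Thus each successful history has probability at most $L^{-n}e^{o(n)}$, and there are at least $L^ne^{-o(n)}$ of them.

By Lemma 4.3, a history is determined by its output together with its discarded pairs and their rounds. By (3), the latter form a set of size $O(\varepsilon n)$ chosen from at most $nL^6$ possibilities. Each output therefore arises from at most $\exp(O(\varepsilon n\log L))=e^{o(n)}$ successful histories. ∎

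## 5 Ranks

By Lemma 3.1, Theorem 4.4, and Markov's inequality, whp only an exponentially small fraction of the efficient matchings have data in a given rare set. This yields the following description.

**Theorem 5.1.** Fix $\eta>0$. For uniformly random preferences, whp all but an exponentially small fraction of the efficient matchings have the following property. There are at least $(1/2-\eta)n$ pairs, and they can be numbered so that, with at most $\eta n$ exceptions, the agents of pair $i$ have ranks
$$n^{i/n\pm\eta}\quad\text{and}\quad n^{1-i/n\pm\eta}.$$

*Proof.* Under $\Pr_m$, the numbers $d_i=F(S_i)-F(S_{i-1})$, with $S_0=0$, are spacings of uniform points on $[0,F(R)]$. At most $Ln^{1-\eta}$ of them exceed $n^{-1+\eta}$. Any $r$ of them have joint density at most $n^r$. Hence the probability that at least $\eta n$ are below $n^{-1-\eta}$ is at most $2^nn^{-\eta^2n}$.

Given $T$, the variables $(1+T_i)y_i$ are independent, and each equals $n^{\pm\eta}$ with probability $1-o(1)$, uniformly in $T_i$. Having more than $\eta n$ exceptions is exponentially unlikely.

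By the mean value theorem, $x_i=d_i/\varphi(\zeta_i)$ for some $\zeta_i\in[S_{i-1},S_i]$. Lemma 3.4 now shows that, outside a rare set, all but $O(\eta n)$ indices satisfy
$$x_i=n^{i/n-1+O(\eta)},\qquad y_i=n^{-i/n+O(\eta)}.$$
By the Chernoff bound, whp the position of $j$ in $i$'s list is within a factor $n^\eta$ of $1+nX_{ij}$ for all $i,j$. Rescaling $\eta$ proves the theorem. ∎

## 6 Unacceptable Partners

Let $\nu$ be the uniform distribution on the pairs $(\mu,\succ)$ in which $\mu$ is efficient for $\succ$. We extend it to $X$ and the times by
$$\nu(A)=\frac{\mathbb E[\text{number of efficient matchings with property }A]}{\mathbb EZ}.$$
By Lemma 3.1 and Theorem 4.4, whp under $\nu$ the matching is tame and avoids any given rare set.

Most unhappy agents will turn out to lie in the last layers. We first find a place to separate those layers from the rest. Let $k$ be the number of pairs in $V_j\cup V_{j+1}\cup\cdots$, and let $c=B_j=S_k$. We call $j\ge2$ an *$\eta$-cut* if
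$$n^{0.05}\le c\le n^{0.1},\qquad B_{j-1}\le(1+\eta)c,\qquad k=(1\pm\eta)\frac{n\log c}{L}.\tag{5}$$
These $k$ pairs are *outer*. The other pairs and the unmatched agents form the *inner part*.

**Lemma 6.1.** Fix $0<\eta\le1/100$. Whp under $\nu$, an $\eta$-cut exists.

*Proof.* Apply Lemma 3.4 with $\eta/100$. Outside a rare set, the first condition in (5) implies the third, and at least $n/30$ times lie in $[n^{0.06},n^{0.1}]$. Suppose that there is no $\eta$-cut. Then at most $L/\eta$ of the $B_j$ lie in $[n^{0.05},n^{0.1}]$.

Put $\gamma=\eta/1000$. If at least $n/60$ of those times satisfy $S_i<e^{-\gamma}T_i$, then $w\le e^{-\gamma n/120}$, so this case is rare.

Otherwise, by (1), at least $n/60$ times lie in intervals $[B_j,e^\gamma B_j]$ with $n^{0.05}\le B_j\le n^{0.1}$. These are covered by at most $2L/\eta$ of the intervals $[e^{\gamma l},e^{\gamma(l+1)}]$, where $l$ is an integer and $0\le l\le L/\gamma$. There are only polynomially many such covers. Each has probability at most $(2L/\eta)(\gamma/\Lambda)\le0.006$ under the density $\psi/\Lambda$. By Hoeffding's inequality, this case is also rare. ∎

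**Lemma 6.2.** Fix $0<\delta<1$, and put $\eta=\delta^2/100$. Whp under $\nu$, every $\eta$-cut has $(\sqrt2\pm\delta)n/L$ unhappy heavy agents in its outer pairs.

*Proof.* Fix a possible inner part of a tame efficient matching: a set $I$ of $n-2k$ agents, the entries of $X$ on $I\times I$, and an efficient matching of $I$. Its light and unmatched agents have total value at most $2R$. Let $M$ be the total value of its heavy agents, and let $g$ be the total light value of its last layer.

An *extension* adds a perfect matching of the other $2k$ agents so that the digraph is acyclic and its first layers are exactly the layers of $I$. There must be no arc from an outer pair to an inner pair, which has probability $e^{-MS_k}$. The proof of Lemma 3.2, with $S_k+g$ in place of $B_0$, shows that the expected number of extensions has density
$$(2k)!\,e^{-MS_k}\prod_{i=1}^ke^{x_iy_i}y_ie^{-y_iT_i}\quad\text{on }\ \Omega_k\cap\{T_k\le S_k+g\}.\tag{6}$$
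Fix $S_k=c$ and $T_k=u$ consistent with (5), so that $c<u\le(1+\eta)c$. Put
$$D=(2k)!\,e^{-Mc}f(u)\,\frac{F(c)^{2k-2}}{((k-1)!)^2}.$$
Call an extension *bad* if its number of unhappy outer heavy agents is not $(\sqrt2\pm\delta)n/L$. We compare the densities at $(c,u)$ of bad extensions and of efficient extensions.

First, consider bad extensions. In (6), use $\sum x_iy_i\le c$ and, for $i<k$, the bound $f(T_i)\le\varphi(S_i)\varphi(T_i)$. Then drop the constraints $S_i<T_i$ and $x_i<y_i$. The resulting measure has total mass
$$De^c\big(F(u)/F(c)\big)^{k-1}\le D\exp(c+2\eta n/L),$$
since $F(u)-F(c)\le\eta$. After normalization, $T_1,\dots,T_{k-1}$ form a sorted independent sample with density $\varphi/F(u)$ on $[0,u]$.

The diagonal entries of outer agents play no role in the definition of an extension. Hence these heavy agents are independently unhappy with probabilities $y_i$, and the mean of $y_i$ given $T_i$ is $-f'(T_i)/f(T_i)$. The number of unhappy agents among the first $k-1$ heavy agents is therefore binomial, with success probability
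$$\frac1{F(u)}\int_0^u\frac{-f'}f\,\varphi=\frac{2(\varphi(0)-\varphi(u))}{F(u)}=\frac{\sqrt2+o(1)}{\log c}.$$
By (5), its mean is $(\sqrt2\pm2\eta)n/L$. By the Chernoff bound, a deviation of $\delta n/(2L)$ has probability at most $2e^{-\delta^2n/(18L)}$. Thus bad extensions have density at most
$$De^{-\delta^2n/(40L)}.\tag{7}$$

Next, consider efficient extensions. Put $J=\lfloor\sqrt n\rfloor$. Divide $[0,c]$ into $J+1$ consecutive intervals on which $F$ increases equally. Divide the indices $1,\dots,k-1$ into $J$ consecutive groups whose sizes $k_l$ differ by at most one. For $i$ in group $l$, require that $S_i$ lie in interval $l$ and $T_i$ in interval $l+1$. Also require $y_i>n^{-1/3}$ for all $i\le k$.

Each interval has length $O(cL/J)=o(n^{-1/3})$. Hence every $x_i$ is below $n^{-1/3}$, and these data lie in the domain of (6). Since $|f'|\le f$, we have
$$f(T_i)\ge e^{-n^{-1/3}}\varphi(S_i)\varphi(T_i)\qquad(i<k).$$
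The restriction on $y_i$ removes a fraction $O(n^{-2/3}c^2)$ of its integral. The integral of $\prod_{i<k}\varphi(S_i)\varphi(T_i)$ over our region is
$$\left(\frac{(F(c)/(J+1))^{k-1}}{\prod_lk_l!}\right)^2\ge\frac{F(c)^{2k-2}}{((k-1)!)^2}\,e^{-O(\sqrt nL)},$$
because the balanced multinomial coefficient is at least $J^{k-1}/k^J$. These extensions therefore have density at least $De^{-O(n^{2/3})}$.

Given the values and the arcs, we now require that the outer light agents have no normal edges other than arcs. For an outer light agent with value $x_i$, the relevant events have the following probabilities:

- An absent arc to a heavy agent with value $y$ is also absent as a normal edge with probability $(1-x_iy)e^{x_iy}\ge e^{-x_i^2}$.
- The edge to a light or unmatched agent with value $v$ is absent with probability at least $e^{-2x_iv}$.
- The loop is absent with probability at least $e^{-2x_i}$.

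Distinct edges are conditionally independent, so the requirement holds with probability at least
$$\exp\Big(-n\sum x_i^2-2c(2R+c+1)\Big)\ge e^{-n^{0.8}}.$$
Arcs lead to pairs with smaller times, so Lemma 2.1 then shows that the extension is efficient. Thus efficient extensions have density at least
$$De^{-n^{0.9}}.\tag{8}$$

Finally, integrate (7) and (8) over $c$, $u$, and all inner parts. A matching has at most $n$ layers, so it extends at most $n$ inner parts. The expected number of tame efficient matchings with a bad $\eta$-cut is therefore at most
$$n\exp\Big(n^{0.9}-\frac{\delta^2n}{40L}\Big)\,\mathbb EZ=o(\mathbb EZ).\qquad∎$$

Lemmas 6.1 and 6.2 lead to our last result.

**Theorem 6.3.** Let $(\mu,\succ)$ be uniform among the pairs in which $\mu$ is efficient for $\succ$. Whp the number of agents with an unacceptable partner is
$$(\sqrt2+o(1))\,\frac n{\log n}.$$
In particular, $\mathbb EZ_{\rm IR}=o(\mathbb EZ)$.

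*Proof.* Fix $\delta$ and $\eta$ as in Lemma 6.2. Whp the matching is tame and has an $\eta$-cut; take the first one. Lemma 6.2 counts the unhappy outer heavy agents. By tameness, all other matched agents have total value at most $R+R^2/c\le n^{0.96}$.

Neither tameness nor the choice of the cut depends on the diagonal entry of a matched agent $i$. Raising $X_{ii}$ preserves efficiency, since it creates no new Pareto improvement. Hence, under $\nu$, given $\mu$ and all other entries, agent $i$ is unhappy with probability at most $v_i$. By Markov's inequality, whp at most $n^{0.97}$ of these other agents are unhappy. Since $\delta$ is arbitrary, the count follows. The last assertion holds because $\mathbb EZ_{\rm IR}/\mathbb EZ$ is the $\nu$-probability that nobody is unhappy. ∎
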